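# Global convergence and rates of the interior proximal bundle algorithm with variable metric for nonsmooth convex symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interior proximal algorithm with variable metric of Alvarez and López, and its bundle version, for minimizing a nonsmooth convex function under a strictly feasible symmetric cone constraint. Their main theorem gives the Karush–Kuhn–Tucker conditions at cluster points, except for dual feasibility. We prove that every cluster point of the interior iterates is optimal, provided that the regularization parameters $\gamma_k$ are bounded away from zero and $T_k=\sum_{j<k}1/\gamma_j\to\infty$. Averages of the multipliers supply dual solutions. If, in addition, the solution set is nonempty and bounded, the objective gap of exact proximal steps is at most $(\frac{r-2}{4}+o(1))\log T_k/T_k$ for a cone of rank $r\ge2$, and at most $(r+o(1))/T_k$ for the nonnegative orthant. Both constants are attained. For finite objectives, the serious steps of the bundle version satisfy the same bounds divided by the descent parameter. The upper bounds for exact steps also hold for the Bregman proximal method with the log-determinant barrier, whose known asymptotic constant was $r/4$.

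**Keywords:** Euclidean Jordan algebra; symmetric cone programming; variable metric; bundle methods; convergence rate

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of rank $r$. We are concerned with the problem

$$\text{(SCP)}\qquad f_*=\inf\{f(x): w(x)=\mathbb Ax+b\in\mathcal K\},$$

where $f:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex, $b\in\mathbb V$, and $\mathbb A:\mathbb R^n\to\mathbb V$ is linear and injective. Linear, second-order cone and semidefinite constraints all have this form.

Building on work for second-order cones [1], Alvarez and López [2] proposed the *interior proximal algorithm with variable metric* (IPAVM). Its exact form is

$$x^{k+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{f(x)+\frac{\gamma_k}{2}\big\langle \mathcal Q_{w(x^k)}^{-1}\mathbb A(x-x^k),\mathbb A(x-x^k)\big\rangle\Big\},\tag{1}$$

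where $\mathcal Q$ is the quadratic representation. They also introduced a bundle version (IPBAVM), in which cutting planes replace $f$. Their main theorem [2, Theorem 4.4] states that cluster points $(\tilde x,\tilde s,\tilde g)$ of the iterates, multipliers and subgradients satisfy

$$\tilde g=\mathbb A^\top\tilde s,\qquad w(\tilde x)\in\mathcal K,\qquad\langle w(\tilde x),\tilde s\rangle=0.\tag{2}$$

As they point out, the condition $\tilde s\in\mathcal K$ is missing, so (2) does not imply optimality. They treat interior cluster points, linear objectives and, following [3], the orthant with $b=0$. No rate is given.

The difficulty is real. For linear $f$, (1) is an affine scaling step, and Muramatsu [4] showed that affine scaling can converge to a nonoptimal point of a semidefinite program. Qian, Liao and Sun [5] restored the optimality of cluster points by an Armijo-like step rule, for differentiable convex semidefinite programs with a nonempty bounded solution set. Related Hessian barrier methods for smooth objectives are studied in [6,7].

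The closest rate result is due to De Marchi, Malitsky and Taylor [8]. For the Bregman proximal method with a $\nu$-logarithmic barrier, they bound the gap by $(C+\frac\nu4\log T_k)/T_k$, where $T_k=\sum_{j<k}1/\gamma_j$. They also show that this order cannot be improved in general. For the log-determinant barrier, $\nu=r$. Their analysis does not cover (1), whose proximal term is not the Bregman distance of a fixed function.

In this work we assume that $f_*$ is finite, that $f$ is finite on the feasible set, that the iterates are strictly feasible, and that $\inf_k\gamma_k>0$ and $T_k\to\infty$. We prove the following.

1. For every symmetric cone, $f(x^k)\to f_*$ along IPAVM with summable errors. For finite $f$, the same holds along the serious steps of IPBAVM. Averaged multipliers satisfy the full Karush–Kuhn–Tucker (KKT) system in the limit. The solution set need not be bounded (Theorems 3.1 and 4.2).
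2. If the solution set is nonempty and bounded and $r\ge2$, exact steps satisfy
$$\limsup_{k\to\infty}\frac{T_k\,(f(x^k)-f_*)}{\log T_k}\le\frac{r-2}{4}.$$
For each $r\ge3$, a single objective attains equality. On the orthant the logarithm disappears and the exact constant is $r$. Bundle steps lose at most a factor $1/m$, where $m$ is the descent parameter (Theorems 3.3, 4.2 and 5.1).
3. The upper bounds in item 2 also hold for the Bregman proximal method with the log-determinant barrier (Corollary 3.4). This sharpens [8, Theorem 1] asymptotically on symmetric cones. The bound of [8] remains more general in allowing other barriers and unbounded step sizes.

Neither hypothesis on $\gamma_k$ can be dropped for IPAVM (Remark 1 and Example 5.2).

The Lyapunov function behind Theorem 3.3(i) is essentially that of [8, Lemma 3]. Averaging of multipliers in affine scaling goes back to Tseng and Luo [9], and our count of null steps follows [10,11]. Two estimates allow us to go further. The first shows that the quadratic metric perturbs the Bregman recursion only by a summable *multiplicative* error. The second removes two units from the rank.

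Section 2 proves these two estimates. Sections 3 and 4 deal with IPAVM and IPBAVM, respectively. Section 5 contains the examples, and Section 6 concludes.

### Notation

We write $\partial_\varepsilon f$ for the $\varepsilon$-subdifferential and $\mathcal S^p$ for the symmetric $p\times p$ matrices. The relation $a\preceq a'$ means $a'-a\in\mathcal K$, and $a_k\sim a_k'$ means $a_k/a_k'\to1$.

## 2. Preliminaries on Euclidean Jordan algebras

Every $v\in\mathbb V$ has a spectral decomposition $v=\sum_{i=1}^r\lambda_i(v)c_i$, where the primitive idempotents $c_i$ sum to the unit $e$. We use the inner product $\langle v,v'\rangle=\operatorname{tr}(v\circ v')$. Thus $\|v\|^2=\sum_i\lambda_i(v)^2$ and $|\operatorname{tr}v|\le\sqrt r\|v\|$. The quadratic representation is $\mathcal Q_va=2v\circ(v\circ a)-v^2\circ a$. The next facts are standard [12, Chapters II and III].

**Proposition 2.1.** *Let $v\in\operatorname{int}\mathcal K$.*

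(a) *The cone $\mathcal K$ is self-dual. If $a\in\mathcal K$, then $\|a\|\le\operatorname{tr}a$ and $\langle v,a\rangle\ge\lambda_{\min}(v)\operatorname{tr}a$.*

(b) *The operator $\mathcal Q_v$ is self-adjoint and positive definite, with largest eigenvalue $\lambda_{\max}(v)^2$. The operators $\mathcal Q_v^{\pm1/2}$ map $\mathcal K$ onto $\mathcal K$ and $e$ to $v^{\pm1}$. For invertible $a$, $(\mathcal Q_v^{1/2}a)^{-1}=\mathcal Q_v^{-1/2}a^{-1}$.*

(c) *The gradient and Hessian of $-\log\det$ at $v$ are $-v^{-1}$ and $\mathcal Q_v^{-1}$.*

In particular, $\|\mathcal Q_v^{-1/2}(v_+-v)\|<1$ implies $v_+\in\operatorname{int}\mathcal K$.

**Lemma 2.2.** *Let $v,v_+\in\operatorname{int}\mathcal K$, and put $u=\mathcal Q_v^{-1/2}(v_+-v)$ and $\theta=\max_i\lambda_i(u)^2/(1+\lambda_i(u))$.*

(i) *We have $v_+^{-1}=v^{-1}-\mathcal Q_v^{-1}(v_+-v)+R$ with $0\preceq R\preceq\theta v^{-1}$. If $\|u\|\le1/2$, then $\theta\le2\|u\|^2$.*

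(ii) *For $a\in\mathcal K\setminus\{0\}$, the number $\omega=\operatorname{tr}a/(\langle a,v^{-1}\rangle\operatorname{tr}v)$ lies in $(0,1]$, and*

$$-\operatorname{tr}u\le\sqrt{r-2+2\omega}\,\|u\|+\log\frac{\langle a,v_+^{-1}\rangle}{\operatorname{tr}v_+}-\log\frac{\langle a,v^{-1}\rangle}{\operatorname{tr}v}.$$

*Proof.* Write $u=\sum_i\lambda_ic_i$. Since $v_+=\mathcal Q_v^{1/2}(e+u)$, we have $\lambda_i>-1$ and $v_+^{-1}=\mathcal Q_v^{-1/2}(e+u)^{-1}$.

(i) The spectral decomposition gives $(e+u)^{-1}=e-u+\sum_i\frac{\lambda_i^2}{1+\lambda_i}c_i$, and the last sum lies between $0$ and $\theta e$. Apply $\mathcal Q_v^{-1/2}$. The bound on $\theta$ is immediate.

(ii) The elements $p=\mathcal Q_v^{-1/2}a/\langle a,v^{-1}\rangle$ and $q=v/\operatorname{tr}v$ belong to $\mathcal K$ and have trace one. Hence $\|p\|,\|q\|\le1$. Moreover $\langle p,q\rangle=\omega$, so $\omega\le1$ and

$$\|e-p-q\|^2=r-4+\|p\|^2+\|q\|^2+2\omega\le r-2+2\omega .$$

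The numbers $\pi_i=\langle p,c_i\rangle$ are nonnegative and sum to one. By concavity of the logarithm,

$$\log\frac{\langle a,v_+^{-1}\rangle}{\langle a,v^{-1}\rangle}=\log\sum_i\frac{\pi_i}{1+\lambda_i}\ge-\sum_i\pi_i\log(1+\lambda_i)\ge-\langle p,u\rangle .$$

Also $\log(\operatorname{tr}v_+/\operatorname{tr}v)=\log(1+\langle q,u\rangle)\le\langle q,u\rangle$. Insert these three estimates in $-\operatorname{tr}u=-\langle e-p-q,u\rangle-\langle p,u\rangle-\langle q,u\rangle$. □

## 3. Interior proximal algorithm with variable metric

Put $\mathcal F=w^{-1}(\mathcal K)$ and $\mathcal F^0=w^{-1}(\operatorname{int}\mathcal K)$, and let $\mathcal X^*$ be the solution set of (SCP). The assumptions of [2] are:

- **(A1)** $f_*>-\infty$.
- **(A2)** $\mathcal F\subset\operatorname{dom}f$ and $\mathcal F^0\ne\emptyset$.
- **(A3)** $\mathcal X^*$ is nonempty and bounded.

We always assume (A1) and (A2). We use (A3) only where it is stated. It implies that the sublevel sets of $f$ on $\mathcal F$ are compact.

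### 3.1. Algorithm IPAVM

For $x^k\in\mathcal F^0$, write $f_k=f(x^k)$, $w_k=w(x^k)$, $H_k=\mathbb A^\top\mathcal Q_{w_k}^{-1}\mathbb A$ and $\|d\|_k^2=\langle H_kd,d\rangle$. Let $\|\cdot\|_k^*$ be the dual norm.

**Algorithm IPAVM.** Start from $x^0\in\mathcal F^0$ and $g^0\in\partial f(x^0)$. Given $x^k$ and $\gamma_k>0$, find $x^{k+1}$ and $g^{k+1}$ with

$$g^{k+1}\in\partial_{\varepsilon_{k+1}}f(x^{k+1}),\qquad g^{k+1}+\gamma_kH_k(x^{k+1}-x^k)=\zeta^{k+1},\tag{3}$$

where $\sum_k\varepsilon_k<\infty$ and $\sum_k\|\zeta^{k+1}\|(1+\|x^k\|+\|x^{k+1}\|)<\infty$.

These tolerances include those of [2]. Let $\|\mathbb A^{-1}\|$ be the norm of the inverse of $\mathbb A$ on its range. The parameter rule of [2] implies

$$\gamma_k>\bar\gamma_k:=\|\mathbb A^{-1}\|\,\lambda_{\max}(w_k)\,\|g^k\|.\tag{4}$$

This keeps exact steps and bundle steps in $\mathcal F^0$ (Proposition 4.1). In the present section we assume only that $\{x^k\}\subset\mathcal F^0$, however that is achieved.

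With $t_k=1/\gamma_k$ and $T_k=\sum_{j<k}t_j$, our condition on the parameters is

$$\text{(P)}\qquad \bar t:=\sup_kt_k<\infty\quad\text{and}\quad T_k\to\infty .$$

For finite $f$, under (A3), the choice $\gamma_k=\bar\gamma_k+\text{const}$ with a positive constant satisfies both (4) and (P), because the iterates and subgradients are then bounded.

Define

$$u_k=\mathcal Q_{w_k}^{-1/2}(w_{k+1}-w_k),\qquad \rho_k=\|u_k\|=\|x^{k+1}-x^k\|_k,$$

$$s^{k+1}=\gamma_k\mathcal Q_{w_k}^{-1}(w_k-w_{k+1}),\qquad B_k(z)=\langle w(z),w_k^{-1}\rangle .$$

Here $s^{k+1}$ is the multiplier of [2], and $B_k(z)\ge0$ for $z\in\mathcal F$. Let $\theta_k$ be the number $\theta$ of Lemma 2.2 for the pair $(w_k,w_{k+1})$, and put $\Theta=\sum_k\theta_k$. Then

$$w_{k+1}^{-1}=w_k^{-1}+t_ks^{k+1}+R_k,\qquad0\preceq R_k\preceq\theta_kw_k^{-1},\tag{5}$$

$$\langle s^{k+1},w_k-w_{k+1}\rangle=\gamma_k\rho_k^2,\qquad t_k\langle s^{k+1},w_{k+1}\rangle=-\operatorname{tr}u_k-\rho_k^2.\tag{6}$$

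### 3.2. Convergence to optimal solutions

**Theorem 3.1.** *Let $\{x^k\}\subset\mathcal F^0$ be generated by IPAVM, and assume (P).*

(i) *We have $f(x^k)\to f_*$, and every cluster point of $\{x^k\}$ solves (SCP). Under (A3), $\operatorname{dist}(x^k,\mathcal X^*)\to0$.*

(ii) *The averages $\bar s^k=T_k^{-1}\sum_{j<k}t_js^{j+1}$ are bounded, and $\bar s^k-w_k^{-1}/T_k\to0$. Each of their cluster points $\tilde s$ is dual optimal, that is, $\tilde s\in\mathcal K$ and $\inf_{z\in\mathbb R^n}\{f(z)-\langle\tilde s,w(z)\rangle\}=f_*$. For every $\tilde x\in\mathcal X^*$,*

$$\mathbb A^\top\tilde s\in\partial f(\tilde x),\qquad w(\tilde x)\in\mathcal K,\qquad\tilde s\in\mathcal K,\qquad\langle w(\tilde x),\tilde s\rangle=0.\tag{7}$$

*Proof.* (i) By (3), $g^{k+1}=\mathbb A^\top s^{k+1}+\zeta^{k+1}$. Put $E_k(z)=\varepsilon_{k+1}+\|\zeta^{k+1}\|\|z-x^{k+1}\|$, which tends to zero for each fixed $z$. For all $z\in\mathbb R^n$,

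$$f(z)\ge f_{k+1}+\langle s^{k+1},w(z)-w_{k+1}\rangle-E_k(z).\tag{8}$$

Taking $z=x^k$ gives $f_{k+1}+\gamma_k\rho_k^2\le f_k+E_k(x^k)$, and the last term is summable. Therefore $f_k$ converges to some $f_\infty\ge f_*$, and $C:=\sum_k\gamma_k\rho_k^2<\infty$. The Cauchy–Schwarz inequality yields

$$\sum_{k<N}|\operatorname{tr}u_k|\le\sqrt r\sum_{k<N}\rho_k\le\sqrt{rCT_N}.\tag{9}$$

Since $\bar t<\infty$, we also have $\sum_k\rho_k^2<\infty$. Hence $\Theta<\infty$ by Lemma 2.2(i).

From (6) and (8),

$$t_k\langle s^{k+1},w(z)\rangle\le t_k\big(f(z)-f_{k+1}+E_k(z)\big)-\operatorname{tr}u_k.\tag{10}$$

Now let $z\in\mathcal F$. Pairing (5) with $w(z)\in\mathcal K$ gives

$$B_{k+1}(z)\le(1+\theta_k)B_k(z)+t_k\big(f(z)-f_{k+1}+E_k(z)\big)-\operatorname{tr}u_k.\tag{11}$$

The products $\Pi_k=\prod_{j<k}(1+\theta_j)\ge1$ converge to a finite limit $\Pi_\infty$. Divide (11) by $\Pi_{k+1}$, sum, and use (9):

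$$0\le\frac{B_N(z)}{\Pi_NT_N}\le\frac{B_0(z)+\sqrt{rCT_N}}{T_N}+\frac1{T_N}\sum_{k<N}t_k\,\frac{f(z)-f_{k+1}+E_k(z)}{\Pi_{k+1}}.\tag{12}$$

Since $T_N\to\infty$, the right side tends to $(f(z)-f_\infty)/\Pi_\infty$. Thus $f_\infty\le f(z)$ for every $z\in\mathcal F$, and $f_\infty=f_*$. The other assertions follow from lower semicontinuity and, under (A3), from compactness of sublevel sets.

(ii) Take $z=x^0$ in (12). By Proposition 2.1(a), $\operatorname{tr}w_k^{-1}\le C'(1+T_k)$ for some constant $C'$. Therefore $\|R_k\|\le\operatorname{tr}R_k\le C'\theta_k(1+T_k)$. As $\Theta<\infty$, dominated convergence gives $T_N^{-1}\sum_{k<N}\|R_k\|\to0$. Summing (5), we obtain

$$\bar s^N-\frac{w_N^{-1}}{T_N}=-\frac1{T_N}\Big(w_0^{-1}+\sum_{k<N}R_k\Big)\longrightarrow0 .$$

Hence $\{\bar s^N\}$ is bounded and its cluster points $\tilde s$ lie in $\mathcal K$.

Sum (10), divide by $T_N$, and pass to the limit using (9). This gives

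$$\langle\tilde s,w(z)\rangle\le f(z)-f_*\qquad\text{for all }z\in\operatorname{dom}f .$$

Together with weak duality, it proves dual optimality. Taking $z=\tilde x$ gives $\langle\tilde s,w(\tilde x)\rangle=0$. The same inequality then reads $f(z)\ge f(\tilde x)+\langle\mathbb A^\top\tilde s,z-\tilde x\rangle$, which completes (7). □

**Remark 1.** If $\sum_kt_k<\infty$, then $\sum_k\rho_k<\infty$ by (9). Since $w_{k+1}\succeq(1-\rho_k)w_k$, all cluster points are then interior, and no boundary solution is approached. So $T_k\to\infty$ is needed.

The condition $\bar t<\infty$ is also needed in general (Example 5.2). It can be omitted from part (i) when (4) and (A3) hold and $0\notin w(\mathbb R^n)$. Indeed, $\lambda_{\max}(w_k)$ is then bounded away from zero, so $\inf_k\gamma_k=0$ forces $g^k\to0$ along a subsequence. The iterates are bounded, and the $\varepsilon_k$-subgradient inequality gives $f_\infty=f_*$ directly.

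### 3.3. Rates of convergence

The following notion covers both exact steps and bundle steps. Let $m\in(0,1]$. We call $\{x^k\}\subset\mathcal F^0$ an *$m$-descent sequence* if, for each $k$, there is an affine function $l_k\le f$ such that

$$\nabla l_k+\gamma_kH_k(x^{k+1}-x^k)=0,\qquad f_k-f_{k+1}\ge m\delta_k,\qquad\text{where }\delta_k:=f_k-l_k(x^{k+1}).$$

The exact iteration (1) has this property with $m=1$, by taking $l_k$ tangent to $f$ at $x^{k+1}$.

**Lemma 3.2.** *An $m$-descent sequence satisfies, for all $k$ and all $z\in\mathcal F$,*

$$f_k-f_{k+1}\ge m\delta_k\ge m\gamma_k\rho_k^2,\tag{13}$$

$$B_{k+1}(z)\le(1+\theta_k)B_k(z)+t_k\big(f(z)-f_k+\delta_k\big)-\operatorname{tr}u_k,\tag{14}$$

$$f_k-f(z)\le\delta_k+\sqrt{\gamma_k\delta_k}\;\|z-x^k\|_k.\tag{15}$$

*Proof.* We have $f(z)\ge l_k(z)=f_k-\delta_k+\langle s^{k+1},w(z)-w_{k+1}\rangle$. Taking $z=x^k$ gives (13). Combining the same inequality with (5) and (6) gives (14). Finally,

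$$\langle s^{k+1},w(z)-w_{k+1}\rangle\ge\langle s^{k+1},w(z)-w_k\rangle\ge-\gamma_k\rho_k\|z-x^k\|_k ,$$

and $\gamma_k\rho_k\le\sqrt{\gamma_k\delta_k}$. This gives (15). □

**Theorem 3.3.** *Assume (P). Let $\{x^k\}\subset\mathcal F^0$ be an $m$-descent sequence or, more generally, satisfy (13)–(15) for some numbers $\delta_k$. Put $\Delta_k=f(x^k)-f_*$.*

(i) *We have $\Theta<\infty$, and $\Theta\le2\bar t\Delta_0/m$ if all $\rho_k\le1/2$. For every $z\in\mathcal X^*$ and every $k$,*

$$(\bar t+T_k)\Delta_k+B_k(z)\le\exp(\Theta)\Big[B_0(z)+\frac{2\bar t\Delta_0}{m}+\frac r{4m}\log\Big(1+\frac{T_k}{\bar t}\Big)\Big].$$

(ii) *If (A3) holds and $\mathcal K=\mathbb R^r_+$, then $\limsup_kT_k\Delta_k\le r/m$.*

(iii) *If (A3) holds and $r\ge2$, then*

$$\limsup_{k\to\infty}\frac{T_k\Delta_k}{\log T_k}\le\frac{r-2}{4m}.$$

*Proof.* (i) By (13),

$$\sum_k\rho_k^2\le\sum_kt_k\delta_k\le\bar t\Delta_0/m.\tag{16}$$

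The claims about $\Theta$ follow from Lemma 2.2(i).

Fix $z\in\mathcal X^*$ and write $B_k=B_k(z)$. Set $S_k=\bar t+T_k$, $F_k=S_k\Delta_k$ and $\tau_k=t_k/S_{k+1}$. Note that $\tau_k\le1$ and $\sum_{k<N}\tau_k\le\log(S_N/S_0)$. By (13),

$$F_{k+1}\le S_{k+1}(\Delta_k-m\delta_k)\le F_k+t_k\Delta_k-m\rho_k^2/\tau_k .$$

For $\eta\ge0$, let $\Phi_k=F_k+(1+\eta)B_k$. Adding $1+\eta$ times (14), we get

$$\Phi_{k+1}-\Phi_k\le-\eta t_k\Delta_k-\frac{m\rho_k^2}{\tau_k}+(1+\eta)\big(-\operatorname{tr}u_k+\theta_kB_k+t_k\delta_k\big).\tag{17}$$

Take $\eta=0$. Since $\sqrt r\rho_k-m\rho_k^2/\tau_k\le r\tau_k/(4m)$, we have

$$\Phi_{k+1}\le(1+\theta_k)\Phi_k+t_k\delta_k+\frac{r\tau_k}{4m}.$$

Iterating this inequality and using (16) proves (i).

Under (A3), it follows that $\Delta_k\to0$, that $\{x^k\}$ is bounded, and that its cluster points lie in $\mathcal X^*$. In the rest of the proof we may assume $\Delta_k>0$ for all $k$.

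(ii) Put $D_k=\min_{z\in\mathcal X^*}\|z-x^k\|_k$. By (15), $\Delta_k\le\sqrt{\gamma_k\delta_k}\,(D_k+\sqrt{t_k\delta_k})$. Hence

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{m\delta_k}{\Delta_k^2}\ge\frac{mt_k}{(D_k+\sqrt{t_k\delta_k})^2}.$$

Since $t_k\delta_k\to0$, summation shows that, for any cone,

$$\limsup_kT_k\Delta_k\le\frac1m\limsup_kD_k^2.\tag{18}$$

Now let $\mathcal K=\mathbb R_+^r$. Along any subsequence with $x^k\to\tilde x\in\mathcal X^*$,

$$D_k^2\le\sum_{i=1}^r\Big(\frac{[w(\tilde x)]_i}{[w(x^k)]_i}-1\Big)^2\longrightarrow\#\{i:[w(\tilde x)]_i=0\}\le r .$$

Every subsequence has a further subsequence of this kind. Thus $\limsup_kD_k^2\le r$.

(iii) If $w(z)=0$ for some $z\in\mathcal X^*$, then $D_k\le\sqrt r$, and (18) proves the claim.

Otherwise $\operatorname{tr}w_k$ is bounded above and bounded away from zero. Fix $z\in\mathcal X^*$. Then $B_k\ge\operatorname{tr}w(z)/\lambda_{\max}(w_k)$ is bounded away from zero, while $B_k=O(\log T_k)$ by (i). Put $L_k=\log(B_k/\operatorname{tr}w_k)$. Using $\Theta<\infty$, (16) and dominated convergence, we find

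$$\max_{k\le N}|L_k|=o(\log T_N),\qquad\sum_{k<N}(\theta_kB_k+t_k\delta_k)=o(\log T_N).\tag{19}$$

Apply Lemma 2.2(ii) with $a=w(z)$:

$$-\operatorname{tr}u_k\le\sqrt{r-2+2\omega_k}\,\rho_k+L_{k+1}-L_k,\qquad\omega_k\le\min\{1,C/B_k\},$$

where $C$ is a constant. Fix $\eta\in(0,1)$. Insert this bound in (17), maximize over $\rho_k$, and use $t_k\Delta_k\ge\tau_kF_k$. The result is

$$\Phi_{k+1}-\Phi_k\le\tau_k\chi_k+(1+\eta)\big(L_{k+1}-L_k+\theta_kB_k+t_k\delta_k\big),\tag{20}$$

where

$$\chi_k=\frac{(1+\eta)^2(r-2+2\omega_k)}{4m}-\eta F_k\le\frac rm-\eta F_k .$$

Choose $M\ge\Phi_0$ so large that $\Phi_k>M$ implies $B_k\ge C/\eta$ or $\eta F_k\ge r/m$. In either case,

$$\chi_k\le\kappa:=\frac{(1+\eta)^2(r-2+2\eta)}{4m}.$$

Given $N$, let $j\le N$ be the last index with $\Phi_j\le M$. Sum (20) over $j\le k<N$, using $\tau_j\chi_j\le r/m$ for the first term and $\chi_k\le\kappa$ for the others. By (19),

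$$T_N\Delta_N\le\Phi_N\le M+\frac rm+\kappa\log\frac{S_N}{S_0}+o(\log T_N).$$

Divide by $\log T_N$, let $N\to\infty$, and then let $\eta\to0$. □

We next consider the Bregman proximal method generated by $-\log\det w(\cdot)$. Its iterates lie in $\mathcal F^0$ and satisfy

$$\gamma_k\mathbb A^\top(w_{k+1}^{-1}-w_k^{-1})\in\partial f(x^{k+1}).\tag{21}$$

**Corollary 3.4.** *Under (P) and (A3), every sequence in $\mathcal F^0$ satisfying (21) obeys Theorem 3.3(ii) and (iii) with $m=1$.*

*Proof.* For $z\in\mathcal F$,

$$t_k(f(z)-f_{k+1})\ge\langle w_{k+1}^{-1}-w_k^{-1},w(z)-w_{k+1}\rangle=B_{k+1}(z)-B_k(z)+\operatorname{tr}u_k.\tag{22}$$

For $z=x^k$, the right side equals $\sum_i\lambda_i(u_k)^2/(1+\lambda_i(u_k))$, which is at least $\rho_k^2/(1+\rho_k)$. Hence $f_k$ is nonincreasing and $\rho_k\to0$.

Fix $m<1$ and put $\delta_k=(f_k-f_{k+1})/m$. For large $k$, we have $\rho_k<1$ and $\sqrt{t_k\delta_k}\ge\rho_k/(1-\rho_k)$. This gives (13), and (22) gives (14). The middle expression in (22) is at least

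$$\langle w_{k+1}^{-1}-w_k^{-1},w(z)-w_k\rangle\ge-\|(e+u_k)^{-1}-e\|\,\|z-x^k\|_k\ge-\frac{\rho_k}{1-\rho_k}\|z-x^k\|_k ,$$

which gives (15). Apply Theorem 3.3 to a tail of the sequence and let $m\to1$. □

## 4. Interior proximal bundle algorithm with variable metric

In this section $f$ is finite on $\mathbb R^n$. A *cut at $y$* is a function $f(y)+\langle g,\cdot-y\rangle$ with $g\in\partial f(y)$. We allow the general convex models of [2, Remark 4].

**Algorithm IPBAVM.** Choose $m\in(0,1)$, a center $x^0\in\mathcal F^0$, and a model $\varphi_0\le f$ that majorizes a cut at $x^0$. Let $g^k$ be the slope of the cut computed at the center $x^k$. Choose $\gamma_k$ satisfying (4), and keep it fixed while the center is unchanged.

*Step 1.* Compute the minimizer $y^{\ell+1}$ of $\varphi_\ell+\frac{\gamma_k}2\|\cdot-x^k\|_k^2$. Set

$$\tilde g^\ell=\gamma_kH_k(x^k-y^{\ell+1}),\qquad l^\ell=\varphi_\ell(y^{\ell+1})+\langle\tilde g^\ell,\cdot-y^{\ell+1}\rangle,\qquad\delta^\ell=f_k-\varphi_\ell(y^{\ell+1}).$$

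*Step 2.* If $f(y^{\ell+1})\le f_k-m\delta^\ell$, make $y^{\ell+1}$ the next center $x^{k+1}$ (serious step). Otherwise keep the center (null step).

*Step 3.* Choose $\varphi_{\ell+1}\le f$ majorizing $l^\ell$ and a cut at $y^{\ell+1}$. Increase $\ell$ by one and return to Step 1.

Since $\tilde g^\ell\in\partial\varphi_\ell(y^{\ell+1})$, we have $l^\ell\le\varphi_\ell\le f$. The next proposition is the usual null-step estimate [10,11], written in the local norm.

**Proposition 4.1.** *Let $x^k\in\mathcal F^0$, and put $G_k=\sup\{\|g\|_k^*:g\in\partial f(y),\ \|y-x^k\|_k\le1\}$.*

(i) *Every trial point $y$ computed at the center $x^k$ satisfies $\|y-x^k\|_k\le\bar\gamma_k/\gamma_k<1$, and so belongs to $\mathcal F^0$.*

(ii) *If $z\in\mathcal F$ and $\Delta:=f_k-f(z)>0$, the number of null steps at $x^k$ is at most*

$$\frac{16G_k^2}{(1-m)^2}\max\Big\{\frac{t_k}{\Delta},\frac{\|z-x^k\|_k^2}{\Delta^2}\Big\}.$$

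*Proof.* Let $v_\ell$ be $f_k$ minus the optimal value in Step 1. Then $v_\ell\le\delta^\ell$, and for all $y$,

$$l^\ell(y)+\frac{\gamma_k}2\|y-x^k\|_k^2=f_k-v_\ell+\frac{\gamma_k}2\|y-y^{\ell+1}\|_k^2.\tag{23}$$

Taking $y=x^k$ gives $\frac{\gamma_k}2\|y^{\ell+1}-x^k\|_k^2\le v_\ell$. The first model at $x^k$ majorizes the cut at $x^k$, so the first value of $v_\ell$ is at most $t_k(\|g^k\|_k^*)^2/2$.

After a null step, $f(y^{\ell+1})-l^\ell(y^{\ell+1})\ge(1-m)v_\ell$. Let $g$ be the slope of the new cut. For $\lambda\in[0,1]$, the next model majorizes the convex combination of $l^\ell$ and this cut with weights $1-\lambda$ and $\lambda$. By (23),

$$v_{\ell+1}\le v_\ell-\lambda(1-m)v_\ell+\frac{t_k\lambda^2}2\big(\|g-\tilde g^\ell\|_k^*\big)^2.\tag{24}$$

(i) Taking $\lambda=0$ shows that $v_\ell$ is nonincreasing. Hence $\|y^{\ell+1}-x^k\|_k\le t_k\|g^k\|_k^*$. Proposition 2.1(b) gives $\|g^k\|_k^*\le\bar\gamma_k$.

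(ii) By the proof of (i), $\|\tilde g^\ell\|_k^*\le G_k$ and $\|g\|_k^*\le G_k$. Take $\lambda=(1-m)v_\ell/(4t_kG_k^2)\le1$ in (24):

$$v_{\ell+1}\le v_\ell-\frac{(1-m)^2v_\ell^2}{8t_kG_k^2}.$$

Testing the subproblem on the segment $[x^k,z]$ gives $v_\ell\ge\frac12\min\{\Delta,\,t_k\Delta^2/\|z-x^k\|_k^2\}$. Thus $1/v_\ell$ is positive and bounded above, and it increases by at least $(1-m)^2/(8t_kG_k^2)$ at each null step. The bound follows. □

### 4.1. Convergence of IPBAVM

We can now strengthen [2, Theorem 4.4].

**Theorem 4.2.** *Let $f$ be finite and run IPBAVM. If only finitely many serious steps occur, the last center solves (SCP). If infinitely many occur and (P) holds, then:*

(i) *We have $f(x^k)\to f_*$, and every cluster point of the centers solves (SCP). The averaged multipliers satisfy Theorem 3.1(ii), including the KKT system (7).*

(ii) *The centers form an $m$-descent sequence, so Theorem 3.3 applies. In particular, under (A3),*

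$$\limsup_{k\to\infty}\frac{T_k(f(x^k)-f_*)}{\log T_k}\le\frac{r-2}{4m}\quad\text{if }r\ge2,$$

$$\limsup_{k\to\infty}T_k(f(x^k)-f_*)\le\frac rm\quad\text{if }\mathcal K=\mathbb R^r_+ .$$

(iii) *Suppose that (A3) holds and $\sup_k\gamma_k<\infty$. As $\epsilon\to0$, a center with $f(x^k)-f_*\le\epsilon$ is reached within $O(\epsilon^{-1}\log(1/\epsilon))$ serious steps and $O(\epsilon^{-3}\log^3(1/\epsilon))$ evaluations of $f$ and a subgradient. For $\mathcal K=\mathbb R^r_+$, the logarithms can be removed. The constants may depend on the instance and the run.*

*Proof.* The first assertion follows from Proposition 4.1(ii).

At a serious step, take $l_k=l^\ell$. The descent test shows that the centers form an $m$-descent sequence, which proves (ii). Moreover, $\nabla l_k\in\partial_{\varepsilon_{k+1}}f(x^{k+1})$ with

$$\varepsilon_{k+1}=f_{k+1}-l_k(x^{k+1})\le(1/m-1)(f_k-f_{k+1}).$$

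These errors are summable. So (3) holds with $\zeta^{k+1}=0$, and Theorem 3.1 proves (i).

In (iii), $T_k$ is of order $k$. Fix $z\in\mathcal X^*$. By Theorem 3.3(i), $\Delta_k=O(\log k/k)$ and

$$\|z-x^k\|_k=\|\mathcal Q_{w_k}^{-1/2}w(z)-e\|\le B_k(z)+\sqrt r=O(\log k).$$

The first estimate bounds the number of serious steps. The balls $\{y:\|y-x^k\|_k\le1\}$ lie in a fixed bounded set, so $\sup_kG_k<\infty$. By Proposition 4.1(ii), each center with $\Delta_k>\epsilon$ therefore needs $O(\epsilon^{-2}\log^2(1/\epsilon))$ null steps. Multiplying the two bounds gives the total.

On the orthant, use instead $\Delta_k=O(1/k)$ and the boundedness of $D_k$, both established in the proof of Theorem 3.3(ii). □

## 5. Examples

### 5.1. Sharpness of the constants

The constant in Theorem 3.3(ii) is attained for $m=1$. Take $w(x)=x$, $f(x)=\sum_{i=1}^rx_i$, $\gamma_k=1$ and $0<x_i^0<1/\sqrt r$. Then (1) becomes $x_i^{k+1}=x_i^k-(x_i^k)^2$, and $kf(x^k)\to r$.

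For Theorem 3.3(iii), let $r\ge3$, $p=r-2$ and $\mathbb V=\mathcal S^2\times\mathbb R^p$. For $x=(x_1,x_2,y)\in\mathbb R^2\times\mathbb R^p$, set

$$w(x)=\left(\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix},\,y\right).$$

This is a second-order cone constraint. Its block diagonal embedding in $\mathcal S^r$ gives a semidefinite constraint with the same metric.

**Theorem 5.1.** *For this constraint and any $x^0\in\mathcal F^0$, there is a Lipschitz convex function $f$ satisfying (A1)–(A3) with the following property. The iteration (1) with $\gamma_k=1$ stays in $\mathcal F^0$, obeys (4), and satisfies*

$$\limsup_{k\to\infty}\frac{k\,(f(x^k)-f_*)}{\log k}=\frac{r-2}4 .$$

*Proof.* We use Baire's theorem. A first perturbation of the objective drives the iterates close to the boundary. A second one adds a cut from which they escape slowly.

*Step 1: reduction to a density statement.* Let $\mathcal C$ be the set of convex $\Lambda$-Lipschitz functions on $\mathbb R^r$ with $f(0)=0$ and $f(x)\ge\Lambda\max\{\|x\|-1,0\}$. Under locally uniform convergence, $\mathcal C$ is a nonempty compact metrizable space. Its members satisfy (A1)–(A3) with $f_*=0$.

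Choose $\Lambda>0$ with $\Lambda\|x^0\|\le1/4$. An exact step from $x^k\in\mathcal F^0$ satisfies $\rho_k^2\le f_k-f_{k+1}\le f(x^0)\le1/4$, because $f\ge0$ everywhere. By induction, all iterates are interior. They satisfy $\|x^k\|\le1+\|x^0\|$, so (4) holds if $\Lambda$ is small enough.

Each $x^k$ depends continuously on $f$. This follows by induction, since the minimizers in (1) are unique and lie in a fixed ball. Hence the sets

$$\mathcal U_j=\Big\{f\in\mathcal C:\ kf(x^k)>\Big(1-\frac1j\Big)\frac p4\log k\ \text{ for some }k\ge j\Big\},\qquad j\ge2,$$

are open. If they are dense, their intersection is nonempty, and Theorem 3.3(iii) shows that its members give equality.

*Step 2: the first perturbation.* Fix $f\in\mathcal C$ and $0<\eta<\Lambda$. The function

$$f^{(0)}=\max\{f-\eta,\ \Lambda(\|\cdot\|-1),\ 0\}$$

belongs to $\mathcal C$ and vanishes on an open neighborhood $U$ of $0$. For $\sigma>0$, replace $(x_1,x_2)$ by the affine coordinates

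$$\alpha=\frac{x_1}\sigma-1,\qquad\beta=\frac{x_2}{\sigma^2}-\frac{2x_1}\sigma+1,$$

and put $d=\beta-\alpha^2=(x_2-x_1^2)/\sigma^2$. Define

$$\psi(x)=\sum_{i=1}^p\max_{0\le\lambda\le1}\{2\lambda y_i-\lambda^2(1-\beta)\}.$$

This function is convex, Lipschitz and nonnegative, and $\psi(0)=0$. Its zero set in $\mathcal F$ is $Z=\{y=0,\ \alpha^2\le\beta\le1\}$, which shrinks to $\{0\}$ as $\sigma\to0$.

Fix $\sigma$ with $Z\subset U$. Then fix $\epsilon>0$ such that $\epsilon\psi$ is $\eta$-Lipschitz. The function $f^{(1)}=\max\{f^{(0)},\epsilon\psi\}\in\mathcal C$ has solution set $Z$ and equals $\epsilon\psi$ on $U$. By compactness, there is $\mu_0>0$ with $\{x\in\mathcal F:f^{(1)}(x)\le\mu_0\}\subset U$.

The metric is the Hessian of $-\log d-\sum_i\log y_i$. Thus a displacement $(\dot\alpha,\dot\beta,\dot y)$ has squared length

$$\frac{(\dot\beta-2\alpha\dot\alpha)^2}{d^2}+\frac{2\dot\alpha^2}d+\sum_i\frac{\dot y_i^2}{y_i^2}.$$

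Suppose that the subgradient in step $k$ has $\alpha$-component $0$ and $\beta$-component $c_k$, and put $q_k=c_kd_k$. Solving (3) without errors gives

$$\alpha_{k+1}=(1-q_k)\alpha_k,\qquad d_{k+1}=(1-q_k)d_k-q_k^2\alpha_k^2,\qquad\beta_{k+1}=\beta_k-c_k(\beta_k^2-\alpha_k^4),\tag{25}$$

and $q_k^2(1+2\alpha_k^2/d_k)\le\rho_k^2$.

*Step 3: the iterates for $f^{(1)}$.* By Theorem 3.1, $x^k\in U$ for large $k$, and $y^k\to0$. On $\mathcal F^0$, the maximizers $\lambda_i$ defining $\psi$ are unique. They satisfy $\lambda_i\ge\min\{1,y_i\}$, and $\lambda_i=y_i/(1-\beta)$ whenever $y_i\le1-\beta$. Write $\lambda_i^k$ for their values at $x^k$. For large $k$, (25) holds and

$$c_k=\epsilon\sum_i(\lambda_i^{k+1})^2,\qquad y_i^{k+1}=y_i^k-2\epsilon\lambda_i^{k+1}(y_i^k)^2 .$$

Since $\rho_k\to0$, we have $y_i^{k+1}\sim y_i^k$.

We claim that $\sum_kc_k=\infty$. Otherwise, $1/y_1^{k+1}-1/y_1^k=O(\sqrt{c_k})$ and the Cauchy–Schwarz inequality give $1/y_1^k=O(\sqrt k)$. Then $c_k\ge\epsilon(y_1^{k+1})^2\ge\text{const}/k$ for large $k$, a contradiction.

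Since $0\le q_k\le1/2$, (25) implies

$$\frac1{d_{k+1}}\ge\frac1{d_k}+c_k,\qquad\frac{|\alpha_{k+1}|}{d_{k+1}}\le\frac1{1-\rho_k^2}\,\frac{|\alpha_k|}{d_k}.$$

As $\sum_k\rho_k^2<\infty$, we obtain $d_k\to0$, $\alpha_k=O(d_k)$ and $\beta_k\sim d_k$. Consequently $\lambda_i^k\sim y_i^k$, and $(y_i^{k+1})^{-2}-(y_i^k)^{-2}\to4\epsilon$. Hence $(y_i^k)^2\sim1/(4\epsilon k)$, and

$$f^{(1)}(x^k)\sim\frac p{4k},\qquad c_k\sim\frac p{4k},\qquad\frac1{\beta_k}\ge\Big(\frac p4-o(1)\Big)\log k.\tag{26}$$

*Step 4: the second perturbation.* For large $N$, put $\mu=f^{(1)}(x^N)\le\mu_0$ and

$$f^{(2)}=\max\{f^{(1)},\ \mu(1-\beta)\}.$$

The added affine function vanishes at $0$ and is $\eta$-Lipschitz when $N$ is large. Thus $f^{(2)}\in\mathcal C$ and $|f^{(2)}(x)-f(x)|\le\eta(1+\|x\|)$.

We have $f^{(2)}\ge f^{(1)}$, with equality at $x^0,\dots,x^N$, because $\beta_k\ge0$ and $f^{(1)}(x^k)\ge\mu$ for $k\le N$. So the iterates $\hat x^k$ for $f^{(2)}$ coincide with $x^k$ up to index $N$.

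For $k\ge N$, we have $f^{(1)}(\hat x^k)\le\mu$, so $\hat x^k\in U$. There, every subgradient of $f^{(2)}$ has $\alpha$-component $0$ and $\beta$-component at least $-\mu$. By (25), $\hat\beta_{k+1}\le\hat\beta_k+\mu\hat\beta_k^2$, and therefore $1/\hat\beta_{k+1}\ge1/\hat\beta_k-\mu$.

Fix $\kappa\in(1-1/j,1)$ and let $M=\lfloor\kappa N\log N\rfloor$. By (26), as $N\to\infty$,

$$\frac1{\hat\beta_M}\ge\frac1{\beta_N}-\mu M\ge\Big(\frac{(1-\kappa)p}4-o(1)\Big)\log N\longrightarrow\infty .$$

It follows that

$$\frac{Mf^{(2)}(\hat x^M)}{\log M}\ge\frac{M\mu(1-\hat\beta_M)}{\log M}\longrightarrow\frac{\kappa p}4 .$$

So $f^{(2)}\in\mathcal U_j$ for large $N$. Since $\eta$ was arbitrarily small, $\mathcal U_j$ is dense. □

The model $\varphi_\ell=f$ is admissible in IPBAVM and produces exact steps. Hence the logarithm cannot be removed from the general bound in Theorem 4.2(ii) either.

### 5.2. Failure for vanishing regularization parameters

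A positive lower bound on $\gamma_k$ appears in [2, Proposition 3.2(iii)], but it is not part of the algorithm stated there. Rule (4) alone does not ensure optimality, even on the orthant.

**Example 5.2.** Let $\mathcal K=\mathbb R^2_+$, $w(x)=x$ and

$$f(x)=\max\{16x_1-21x_2,\ 16x_2-21x_1,\ x_1+x_2-10\}.$$

Assumptions (A1)–(A3) hold, and $f_*\le f(1,1)=-5$. Put $\kappa=9/10$, $\gamma_k=120\kappa^k$ and $g^0=(16,-21)$. Define

- $x^k=\kappa^k(3,2)$ and $g^{k+1}=(16,-21)$ for even $k$;
- $x^k=\kappa^k(2,3)$ and $g^{k+1}=(-21,16)$ for odd $k$.

Direct substitution gives $x^{k+1}=x^k-\gamma_k^{-1}\operatorname{Diag}(x^k)^2g^{k+1}$. Also $f(x^{k+1})=6\kappa^{k+1}$, $\langle g^{k+1},x^{k+1}\rangle=-31\kappa^{k+1}$ and $\langle g^{k+1},\cdot\rangle\le f$. Thus (3) holds with $\zeta^{k+1}=0$ and the decreasing summable errors $\varepsilon_k=37\kappa^k$.

Moreover, $\bar\gamma_k=3\sqrt{697}\,\kappa^k<80\kappa^k<\gamma_k$, and $T_k\to\infty$. Nevertheless $x^k\to0$, and $f(0)=0>f_*$.

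## 6. Concluding remarks

Under (P), interior iterates of IPAVM and the centers of IPBAVM are minimizing sequences for every symmetric cone. The dual feasibility missing from (2) is recovered by averaging the multipliers. When the solution set is nonempty and bounded, the best asymptotic constants for exact steps are $(r-2)/4$ on the scale $\log T_k/T_k$, over cones of rank $r\ge2$, and $r$ on the scale $1/T_k$ for the orthant.

Several questions remain outside these results. We do not show that cluster points of the unaveraged multipliers lie in $\mathcal K$, or that the whole primal sequence converges when there are several solutions. Our rates concern descent sequences, not arbitrary summable errors. We also do not know whether the factor $1/m$ or the evaluation count in Theorem 4.2 is sharp.

## References

[1] Alvarez F, López J, Ramírez H. Interior proximal algorithm with variable metric for second-order cone programming: applications to structural optimization and support vector machines. Optim. Methods Softw. 2010;25:859–881.

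[2] Alvarez F, López J. Interior proximal bundle algorithm with variable metric for nonsmooth convex symmetric cone programming. Optimization. 2016;65:1757–1779.

[3] Iusem AN, Svaiter BF, Teboulle M. Multiplicative interior gradient methods for minimization over the nonnegative orthant. SIAM J. Control Optim. 1996;34:389–406.

[4] Muramatsu M. Affine scaling algorithm fails for semidefinite programming. Math. Program. 1998;83:393–406.

[5] Qian X, Liao LZ, Sun J. A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming. Math. Program. 2020;179:1–19.

[6] Bomze IM, Mertikopoulos P, Schachinger W, Staudigl M. Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim. 2019;29:2100–2127.

[7] Dvurechensky P, Staudigl M. Hessian barrier algorithms for non-convex conic optimization. arXiv:2111.00100; 2021.

[8] De Marchi A, Malitsky Y, Taylor AB. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834; 2026.

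[9] Tseng P, Luo ZQ. On the convergence of the affine-scaling algorithm. Math. Program. 1992;56:301–319.

[10] Du Y, Ruszczyński A. Rate of convergence of the bundle method. J. Optim. Theory Appl. 2017;173:908–922.

[11] Díaz M, Grimmer B. Optimal convergence rates for the proximal bundle method. SIAM J. Optim. 2023;33:424–454.

[12] Faraut J, Korányi A. Analysis on symmetric cones. Oxford: Clarendon Press; 1994.
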